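# Simplicial Partitions of Polytopes Can Be Superexponentially Smaller than Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nast proved that, for a simplex cut by one halfspace, no partition into simplices is smaller than a triangulation on the vertices. We show that with several cuts this can fail by a factor $n^{\Theta(n)}$ in dimension $n$. Let $P$ be a product of $n/2$ convex polygons with at least $2^n$ edges each, and let $N$ be its number of vertices. Then the smallest simplicial partition of $P$ has $Nn^{n/4}e^{O(n)}$ members. The smallest face-to-face partition has $Nn^{n/2}e^{O(n)}$ members, even if new vertices are allowed. For $n<m\le n^3$ we also construct $n$-polytopes with at most $m$ facets on which every partition that is face-to-face, or that uses no new vertices, exceeds the optimum by a factor of at least $(cm/n)^{n/8}$, where $c>0$ is an absolute constant. No polytope has a gap larger than $(n+1)!$. We deduce a corresponding separation for exact optimality certificates in concave minimization.

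**Key words:** Concave minimization, branch and bound, simplicial partitions, dissections, triangulations, products of polygons

## 1. Introduction

Consider the problem

$$\min f(z),\quad\text{subject to } z\in P, \tag{1}$$

where $P\subset\mathbb R^n$ is an $n$-polytope and $f$ is concave. On a simplex contained in $P$, the problem is solved by evaluating $f$ at the vertices. Finite simplicial branch and bound methods therefore work towards a partition of $P$ into simplices (cf. [HoTu93], [Na96]), and one wants to know how small such a partition can be.

The partitions arising in these methods have two freedoms that classical triangulations lack. Their simplices may have vertices which are not vertices of $P$, and they need not meet face to face. Nast ([Na96], Theorem 13) proved that these freedoms save nothing when $P$ is a simplex cut by one halfspace. For several cuts, he observed that his algorithm creates many additional vertices, and he regarded this as a weakness of simplicial methods. We ask how much the two freedoms can save in general.

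In dimension three, Below, Brehm, De Loera and Richter-Gebert ([BBDR00]) showed that each freedom can save a number of tetrahedra linear in the number of vertices; see also [DST01]. Joins of their examples give a ratio exponential in the dimension. Bliss and Su ([BlSu05]) compared the various notions of minimal decomposition and pointed out how little was known about strict inequalities between them. Minimal triangulations of products of two polygons were studied in [BDDS05]. We know of no earlier superexponential separation between minimal partitions and minimal triangulations of convex polytopes.

In this article we obtain a separation of $(cn)^{n/4}$ with at most $n^3$ facets, and a superexponential one as soon as the permitted number of facets grows faster than $n$. In our examples the saving requires both freedoms at once. For products of polygons with at least $2^n$ edges each, we determine the minimal sizes with and without the face-to-face condition, up to a factor $e^{O(n)}$.

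The reason for the gap is a halving of the dimension. In a product of $p=n/2$ polygons with long, nearly flat chains of edges, one slanted cutting plane separates the product of the chains from the rest of the polytope. If the subdivisions on its two sides need not match, the cost per vertex is essentially that of partitioning a $p$-cube. Every face-to-face partition, however, pays the volume bound of a $2p$-cube per vertex.

Section 2 contains the construction. In Section 3 we prove the lower bounds and the main results, Theorems 12 and 13. Section 4 returns to problem (1). Two auxiliary lemmas are proved in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $I^d=[0,1]^d$.

## 2. Subdivision of Products of Polygons

DEFINITION 1. A *simplicial partition* of an $n$-polytope $P$ is a finite family of $n$-simplices with disjoint interiors and union $P$. It is a *vertex partition* if all vertices of its members are vertices of $P$. A family of simplices is *conforming* if any two members intersect in a common, possibly empty, face.

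As in [BlSu05], we write $D(P)$, $D^v(P)$, $T(P)$ and $T^v(P)$ for the least size of a simplicial partition, a vertex partition, a conforming partition and a conforming vertex partition, respectively.

Vertex partitions are called triangulations in [Na96]. Both $T(P)$ and $D^v(P)$ lie between $D(P)$ and $T^v(P)$.

Given an order of the vertices of a polytope, its *pulling triangulation* is obtained by joining the first vertex to the pulling triangulations of the facets not containing it. This is a conforming vertex partition, and it restricts to the pulling triangulation of every face (see [DRS10]). A *flag* of a $d$-polytope is a chain $F_0\subset\dots\subset F_{d-1}$ of faces with $\dim F_j=j$.

LEMMA 2. *A pulling triangulation of a $d$-polytope with at most $d+k$ facets, $d\ge1$, has at most $k^{d-1}$ members. Its size is also at most the number of flags.*

*Proof.* The first vertex lies on at least $d$ facets, so at most $k$ facets miss it. Each of them has at most $(d-1)+k$ facets. Both assertions follow by induction on $d$. □

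LEMMA 3. *Let $\mathcal S$ be a simplicial partition of $P$ and let $F$ be a facet of $P$. The sets $S\cap F$, $S\in\mathcal S$, of dimension $n-1$ form a simplicial partition of $F$. It is conforming, or a vertex partition, whenever $\mathcal S$ is.*

*Proof.* Each $S\cap F$ is a face of $S$. Those of dimension $n-1$ cover a dense closed subset of $F$, hence all of $F$. If two of them shared a relative interior point, the two simplices would share a half-ball at that point. The last assertion is immediate. □

In particular, $D(I^q)\le D(I^p)$ for $q\le p$. We now introduce the building blocks of the construction.

DEFINITION 4. Let $0<\varepsilon<1$. An *$\varepsilon$-cap with $a$ pieces* is a nonsingular affine image of

$$\{(x,y): 0\le x\le 1,\ \varphi(x)\le y\le 1\},$$

where $\varphi:[0,1]\to[0,\varepsilon]$ is convex and is affine on each of $a$ intervals covering $[0,1]$. An *$(\varepsilon,a,b)$-splitting* of a polygon is a decomposition into at most $b$ sets with disjoint interiors, each a triangle or an $\varepsilon$-cap, in which the caps have at most $a$ pieces in total.

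In a product of $q$ caps, the function $\varphi_i$ is irrelevant wherever $y_i\ge\varepsilon$. We therefore divide the cube of the $y$-variables into regions where some coordinates are bounded away from zero, and the others are restricted only through their signs and their sum.

Let $\alpha=(i_1,\dots,i_j)$, $0\le j\le q$, be a sequence of distinct elements of $\{1,\dots,q\}$. Let $A=A(\alpha)$ be the set of remaining indices, and put $s=\sum_{i\in A}y_i$. Define $R_\alpha\subset\mathbb R^q$ by the inequalities $y_i\ge 0$, $i\in A$, together with

$$s\le 2^{-j}, \tag{2a}$$

$$1\ge y_{i_1}\ge\dots\ge y_{i_j}, \tag{2b}$$

$$s+y_{i_l}+\dots+y_{i_j}\ge 2^{1-l}\qquad(1\le l\le j). \tag{2c}$$

LEMMA 5.

*(i) $R_\alpha\subseteq I^q$, and $y_i\ge 2^{-q}$ for all $y\in R_\alpha$ and $i\notin A(\alpha)$.*

*(ii) The sets $R_\alpha$ cover $I^q$, and any two of them meet in a null set.*

*(iii) Up to a null set, $R_\alpha$ is a union of at most $(j+1)^j$ polytopes with disjoint interiors. Each of them is defined by $y_i\ge0$, $i\in A(\alpha)$, and at most $j+2$ further linear inequalities.*

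*Proof.* For $i\in A$ we have $0\le y_i\le s\le1$. If $j\ge1$, then (2a) and the case $l=j$ of (2c) give

$$y_{i_j}\ge 2^{-j}\ge s. \tag{3}$$

Together with (2b), this proves (i).

For $y\in I^q$, let $t_l$ be the sum of all but the $l$ largest coordinates. Since $t_q=0$, there is a least $j$ with $t_j\le2^{-j}$. If $\alpha$ lists the indices of the $j$ largest coordinates in decreasing order of size, then $y\in R_\alpha$.

Now suppose that the coordinates of $y$ are distinct and that $t_l\ne 2^{-l}$ for all $l$. This excludes only a null set. If $y\in R_\alpha$, then (2b) and (3) show that $\alpha$ lists the largest coordinates in order. By (2a) and (2c), its length is the least $j$ with $t_j\le 2^{-j}$. Thus $\alpha$ is unique, which proves (ii).

For (iii), first let $j<q$. The linear map $y\mapsto(s,y_{i_1},\dots,y_{i_j})$ is then onto $\mathbb R^{j+1}$. In that space, $s\ge0$ and (2a)–(2c) are $2j+2$ inequalities defining a $(j+1)$-polytope. By Lemma 2 it has a partition into at most $(j+1)^j$ simplices, each with $j+2$ facets. Take their preimages and add the inequalities $y_i\ge0$, $i\in A$.

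If $j=q$, then $R_\alpha$ is defined by the $2q$ inequalities (2b) and (2c). Either it is a null set, or Lemma 2 splits it into at most $q^{q-1}$ simplices. □

The next result is the key step. It reduces a polytope of dimension $2q$ to a cube of dimension $q$.

PROPOSITION 6. *Let $K_1,\dots,K_q$ be $2^{-q}$-caps with $a_1,\dots,a_q$ pieces. Then*

$$D(K_1\times\dots\times K_q)\le 9^q\,D(I^q)\prod_{i=1}^q\bigl(a_i+q(q+1)\bigr).$$

*Proof.* We may assume that the product is

$$K=\{(x,y)\in I^q\times I^q:\ y_i\ge\varphi_i(x_i),\ 1\le i\le q\}.$$

Fix $\alpha$, of length $j$, and put $A=A(\alpha)$. If $y\in R_\alpha$, the constraints $y_i\ge\varphi_i(x_i)$ with $i\notin A$ hold automatically by Lemma 5(i).

Divide the cube of the $x$-variables into $\prod_{i\in A}a_i$ boxes on which all $\varphi_i$, $i\in A$, are affine. Partition each box into $D(I^q)$ simplices. For each such simplex $\sigma$ and each polytope $Y$ from Lemma 5(iii), form the cell

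$$\{(x,y):\ x\in\sigma,\ y\in Y,\ y_i\ge\varphi_i(x_i)\ \text{ for } i\in A\}. \tag{4}$$

The cell lies in $K$. Since $\varphi_i\ge 0$, the inequalities $y_i\ge0$ in the description of $Y$ are redundant in (4). The cell is therefore defined by at most

$$(q+1)+(j+2)+(q-j)=2q+3$$

linear inequalities.

As $\alpha$, $\sigma$ and $Y$ vary, the cells cover $K$ up to a null set and overlap only in null sets. The cells of dimension $2q$ have a closed union, so they cover all of $K$. By Lemma 2, each of them splits into at most $3^{2q-1}<9^q$ simplices.

A set $A$ with $q-j$ elements belongs to $j!$ sequences $\alpha$, and $j!\,(j+1)^j\le(q(q+1))^j$. The total number of simplices is thus at most

$$9^qD(I^q)\sum_{A\subseteq\{1,\dots,q\}}(q(q+1))^{q-|A|}\prod_{i\in A}a_i ,$$

which is the asserted product. □

EXAMPLE 7. Let $q=2$. The region $R_\emptyset$ is the triangle $y\ge0$, $y_1+y_2\le1$, and only this region uses all $a_1a_2$ boxes. Its cells are projectively equivalent to products of two triangles, so they are of the type treated in [Na96]. Across the cutting plane $y_1+y_2=1$ lies the triangle

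$$R_{(1)}=\{y:\ y_1\le1,\ y_2\le\tfrac12,\ y_1+y_2\ge1\}.$$

Its cells ignore the breakpoints of $\varphi_1$. Many cells on one side of the cutting plane therefore face few cells on the other, and the partition is not conforming there when $a_1$ is large.

COROLLARY 8. *If the convex polygon $G_i$ has a $(2^{-p},a_i,b_i)$-splitting for $1\le i\le p$, then*

$$D(G_1\times\dots\times G_p)\le 9^p\,D(I^p)\prod_{i=1}^p\bigl(a_i+2p^2b_i\bigr).$$

*Proof.* The splittings divide the polytope into products of $q$ caps and $p-q$ triangles, $0\le q\le p$. Apply Proposition 6 to the caps, using $q(q+1)\le2p^2$ and $D(I^q)\le D(I^p)$. Then add the triangles one at a time. The product of a $d$-simplex and a triangle has a triangulation with $\binom{d+2}{2}$ members (cf. [Ha91]), and here $\binom{d+2}{2}\le2p^2$. Summing over all choices of caps and triangles gives the bound. □

Every polygon with many edges has a splitting for which this bound is efficient. The proof is given in Appendix A.1.

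LEMMA 9. *For every $p\ge1$, a convex polygon with $M$ edges has a $(2^{-p},a,b)$-splitting with $a+2p^2b\le C(M+p^42^p)$.*

## 3. Minimal Partitions with and without Conformity

By Hadamard's inequality, the convex hull of $d+1$ points of $[-1,1]^d$ has volume at most $1/\kappa_d$, where

$$\kappa_d:=\frac{d!}{(d+1)^{(d+1)/2}}\ge\Bigl(\frac d{30}\Bigr)^{d/2}. \tag{5}$$

Hence $D(I^d)\ge2^d\kappa_d$. We transfer this estimate to products of polygons by winding each polygon many times around a square. The use of mapping degree comes from the theory of simplicial volume ([Gr82], [BDDS05]), and the piecewise affine map below is modelled on the one in [BlSu05].

PROPOSITION 10. *Let $n=2p$ and $P=G_1\times\dots\times G_p$, where $G_i$ is a convex polygon with $M_i\ge4$ edges. Then*

$$T(P)\ge\kappa_n\prod_{i=1}^p(M_i-3).$$

*If the $2\sum M_i$ coordinates of the vertices of the polygons are algebraically independent over $\mathbb Q$, the same bound holds for $D^v(P)$.*

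*Proof.* Put $w_i=\lfloor M_i/4\rfloor$, so that $4w_i\ge M_i-3$. Number the vertices $g_0,\dots,g_{M_i-1}$ of $G_i$ and the corners $u_0,\dots,u_3$ of $[-1,1]^2$ counterclockwise. Set

$$\psi_i(g_k)=u_{k\bmod 4}\quad(k<4w_i),\qquad \psi_i(g_k)=u_0\quad(k\ge4w_i).$$

Send an interior point of $G_i$ to the origin, and extend $\psi_i$ affinely over the triangles joining this point to the edges. Every edge of $G_i$ is mapped into a side of the square. Almost every point of the square has exactly $w_i$ preimages, and $\psi_i$ preserves orientation at each of them.

The product map $\Psi:P\to[-1,1]^n$ therefore sends each facet of $P$ into a facet of the cube. Its Brouwer degree at interior points of the cube is $w=\prod w_i$.

Let $\mathcal S$ be a conforming partition of $P$. Let $\Phi$ be affine on each $S\in\mathcal S$ and equal to $\Psi$ at the vertices of $S$. Conformity makes $\Phi$ well defined and continuous.

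Consider a point $z$ in a facet $F$ of $P$, and let $F'$ be a facet of the cube containing $\Psi(F)$. If $z\in S$, then $z$ is a convex combination of vertices of $S$ lying in $F$, so $\Phi(z)\in F'$. Thus the homotopy $(1-t)\Psi+t\Phi$ maps $\partial P$ into the boundary of the cube, and $\Phi$ has degree $w$ as well. Almost every point of the cube then lies in at least $w$ of the sets $\Phi(S)$. Consequently

$$\prod_{i=1}^p4w_i=2^nw\le\sum_{S\in\mathcal S}\operatorname{vol}\Phi(S)\le\frac{|\mathcal S|}{\kappa_n}.$$

Now let $\mathcal S$ be a vertex partition. With suitable signs $\eta_S=\pm1$, comparison of volumes gives

$$\prod_{i=1}^p\operatorname{area}(G_i)=\frac1{n!}\sum_{S=[v^0,\dots,v^n]\in\mathcal S}\eta_S\det\begin{pmatrix}1&\cdots&1\\ v^0&\cdots&v^n\end{pmatrix}. \tag{6}$$

Write each area as $\frac12\sum_k\det(g_k,g_{k+1})$, with cyclic indices. Both sides of (6) are then polynomials with rational coefficients in the vertex coordinates of the polygons. If these coordinates are algebraically independent, (6) is a polynomial identity.

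Substitute $\psi_i(g_k)$ for every vertex $g_k$ of $G_i$. The left side becomes $\prod4w_i$. The right side has absolute value at most $|\mathcal S|/\kappa_n$. □

To compare Corollary 8 with Proposition 10 we need an upper bound on $D(I^p)$. Bounds of the form $\rho^pp!$, as in [Ha91] and [OrSa03], are too weak for this. We use the following estimate, which is proved in Appendix A.2. It serves only as a tool here, and we claim no priority for it.

LEMMA 11. *Let $Q$ be a product of simplices of dimensions $d_1,\dots,d_r\ge1$, and let $d=\sum d_l$. Then*

$$T^v(Q)\le\sqrt{d!}\ \prod_{l=1}^rJ(d_l),\qquad\text{where } J(k):=\frac{\pi^{(k+1)/2}}{\Gamma\bigl(\frac{k+1}2\bigr)} .$$

Note that $J(1)=\pi$ and $J(2)=2\pi$, and that $J(k)\le(C/k)^{k/2}$ by Stirling's formula. We can now state the main results.

THEOREM 12. *Let $n=2p$, and let $P=G_1\times\dots\times G_p$, where $G_i$ is any convex polygon with $M_i\ge2^n$ edges. Let $N=\prod M_i$ be the number of vertices of $P$. Then*

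$$(cn)^{n/4}N\le D(P)\le(Cn)^{n/4}N, \tag{7}$$

$$(cn)^{n/2}N\le T(P)\le T^v(P)\le(Cn)^{n/2}N. \tag{8}$$

*If the vertex coordinates of the polygons are algebraically independent, the bounds in (8) also hold for $D^v(P)$.*

*Proof.* We first show that

$$4^{-p}N\,D(I^p)\le D(P)\le C^pN\,D(I^p). \tag{9}$$

The upper bound follows from Corollary 8 and Lemma 9, since $p^42^p\le C4^p\le CM_i$.

For the lower bound, consider the $N$ faces of $P$ that are products of one edge from each polygon. Each is an affine $p$-cube. By repeated use of Lemma 3, any simplicial partition of $P$ contains, among the $p$-faces of its members, a partition of each of these cubes. A $p$-simplex lies in at most one of the cubes, and an $n$-simplex has $\binom{2p+1}{p+1}\le4^p$ faces of dimension $p$. This proves (9).

By (5) and Lemma 11 we have $2^p\kappa_p\le D(I^p)\le\pi^p\sqrt{p!}$, and (7) follows.

The lower bounds for $T(P)$ and $D^v(P)$ follow from Proposition 10, because $M_i-3\ge M_i/4$.

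For the upper bound in (8) we use a colouring argument, which appears for two factors in [BDDS05]. Triangulate each $G_i$ by diagonals, and colour its vertices with three colours so that every triangle receives all three. The colouring defines a continuous map from $G_i$ to a fixed triangle $\Delta^2$ which is an affine bijection on every triangle of $G_i$. Pull back one conforming vertex partition of $(\Delta^2)^p$ under the product of these maps. The partitions obtained on the products of triangles agree on common faces. Lemma 11 now gives $T^v(P)\le N(2\pi)^p\sqrt{n!}$. □

For suitably chosen polygons, far fewer edges suffice.

THEOREM 13.

*(i) For all integers $n\ge2$ and $n<m\le n^3$ there is an $n$-polytope $P$ with at most $m$ facets such that*

$$\min\{T(P),D^v(P)\}\ \ge\ \Bigl(\frac{cm}{n}\Bigr)^{n/8}D(P).$$

*For $m=n^3$ the factor is at least $(cn)^{n/4}$.*

*(ii) Every $n$-polytope satisfies $T^v(P)\le(n+1)!\,D(P)$.*

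*Proof.* (i) If $m<2n$, take a simplex and $c\le\frac12$. Otherwise put

$$p=\lfloor n/2\rfloor,\qquad q=\min\Bigl\{p,\ \bigl\lfloor\sqrt{m/(2n)}\bigr\rfloor\Bigr\}.$$

Then $q\ge1$. Since $m\le n^3$, we also have $q\ge c\sqrt{m/n}$.

Let $a=q^2$ and $\varepsilon=2^{-2q}$. Consider the convex polygon with the $a+3$ vertices

$$(-1,2),\qquad(2,2),\qquad\Bigl(\frac ka,\ \frac\varepsilon4+\varepsilon\Bigl(\frac ka-\frac12\Bigr)^2\Bigr)\quad(0\le k\le a).$$

The region vertically above the chain formed by the last $a+1$ vertices and below the line $y=1$ is an $\varepsilon$-cap with $a$ pieces. The rest of the polygon is a simple hexagon, which splits into four triangles. So the polygon has an $(\varepsilon,q^2,5)$-splitting, and so does every sufficiently small perturbation of it.

Choose $p$ such perturbations with algebraically independent coordinates, and let $P'$ be their product. It has $p(q^2+3)\le4pq^2$ facets. By Proposition 10,

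$$\min\{T(P'),D^v(P')\}\ge(c\,p\,q^2)^p. \tag{10}$$

Group the polygons into blocks of sizes $p_1,\dots,p_r$ with $q\le p_l\le2q$. By Corollary 8 and Lemma 11, the product of the polygons in block $l$ has a simplicial partition of size at most

$$(9\pi)^{p_l}\sqrt{p_l!}\ \bigl(q^2+10p_l^2\bigr)^{p_l}\le\bigl(Cq^{5/2}\bigr)^{p_l}.$$

These partitions divide $P'$ into products of simplices of dimensions $2p_1,\dots,2p_r$. By Lemma 11, each such product splits into at most $\sqrt{(2p)!}\,(C/q)^p\le(Cp/q)^p$ simplices. Hence

$$D(P')\le\bigl(C\,p\,q^{3/2}\bigr)^p. \tag{11}$$

If $n=2p$, let $P=P'$. If $n=2p+1$, let $P$ be a pyramid over $P'$. In the latter case (10) passes to $P$ by Lemma 3, and (11) passes to $P$ by taking pyramids over the simplices.

In both cases $P$ has at most $2nq^2\le m$ facets. The quotient of the bounds (10) and (11) is at least

$$(cq)^{p/2}\ge(c'q)^{n/4}\ge(c''m/n)^{n/8},$$

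with further absolute constants $c',c''>0$. In the first step we used $q^{1/4}\le2^n$.

(ii) Let $\mathcal S$ be a simplicial partition of $P$, and let $F_0\subset\dots\subset F_{n-1}$ be a flag of $P$. Applying Lemma 3 successively along this flag, we find a member of $\mathcal S$ with a flag $S_0\subset\dots\subset S_{n-1}$ such that $S_j\subseteq F_j$ for all $j$. This flag determines the given one, since $F_j=P\cap\operatorname{aff}S_j$. Thus $P$ has at most $(n+1)!\,|\mathcal S|$ flags, and Lemma 2 completes the proof. □

REMARKS:

(a) By Theorem 13, the supremum over all $n$-polytopes of each of the ratios $T/D$, $D^v/D$ and $T^v/D$ is $n^{\Theta(n)}$. We have not determined the constant in the exponent, which lies between $1/4$ and $1$. For the polytopes of Theorem 12, the constant for $T/D$ is exactly $1/4$.

(b) For every $\lambda>1$ there is a constant $B$ such that, for large $n$, a ratio of $\lambda^n$ occurs with at most $Bn$ facets.

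(c) Algebraic independence is needed only for $D^v$. The bound on $T$ in Theorem 13(i) holds for the unperturbed polygons, which have rational vertices.

## 4. Consequences for Concave Minimization

Let $f:\mathbb R^n\to\mathbb R$ be concave, and let $f^\star$ be the optimal value of (1). For an $n$-simplex $S$, let $g_S$ be the affine function that agrees with $f$ at the vertices of $S$. Then $g_S\le f$ on $S$. The two lower bounds used in [Na96] are

$$\mu_1(S)=\min_{z\in S}g_S(z),\qquad\mu_2(S)=\min_{z\in S\cap P}g_S(z),$$

with $\mu_2(S)=\infty$ if $S\cap P=\emptyset$. Clearly $\mu_1\le\mu_2$.

DEFINITION 14. For $\mu\in\{\mu_1,\mu_2\}$, a *$\mu$-certificate* for (1) is a finite family of $n$-simplices with disjoint interiors whose union contains $P$ and whose members satisfy $\mu(S)\ge f^\star$.

The simplices may extend outside $P$. A simplicial partitioning method that uses the bound $\mu$ and terminates exactly leaves a $\mu$-certificate behind, namely its final simplices that meet the interior of $P$.

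THEOREM 15. *Let $n\ge2$ and $n<m\le n^3$. Let $P$ be the polytope of Theorem 13(i), written as $\{z:\ell_k(z)\ge0\text{ for all }k\}$ with one affine function $\ell_k$ for each facet.*

*(i) For every concave $f$ there is a $\mu_1$-certificate with $D(P)$ members.*

*(ii) For $f=\min_k\ell_k$, every conforming $\mu_2$-certificate has at least $(cm/n)^{n/8}D(P)$ members.*

*Proof.* Every simplicial partition of $P$ is a $\mu_1$-certificate, which proves (i).

In (ii) we have $f^\star=0$ and $P=\{z:f(z)\ge0\}$. Let $\mathcal S$ be a conforming $\mu_2$-certificate, and let $z\in S\in\mathcal S$. If $z\in P$, then $g_S(z)\ge\mu_2(S)\ge0$. Conversely, if $g_S(z)\ge0$, then $f(z)\ge0$ and so $z\in P$. Hence

$$S\cap P=S\cap\{z:g_S(z)\ge0\},$$

and this set is defined by $n+2$ inequalities.

The $n$-dimensional sets $S\cap P$ cover $P$. They meet in common faces because $\mathcal S$ is conforming. Triangulate all of them by pulling, with one common order of their vertices. By Lemma 2, the result is a conforming partition of $P$ with at most $2^{n-1}|\mathcal S|$ members. Thus $|\mathcal S|\ge2^{1-n}T(P)$, and Theorem 13(i) gives the assertion with a smaller $c$. □

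REMARKS:

(a) When $m/n\to\infty$, a method that keeps its subdivision face-to-face thus needs superexponentially more simplices on these instances than the best certificate has. This holds even if the method uses the linear programming bound $\mu_2$ and the certificate uses only $\mu_1$.

(b) Theorem 15 concerns the size of certificates of exact optimality. We do not claim that the algorithm of [Na96] finds the small certificates. Our constants have not been optimized, and the estimates give a separation only in high dimension.

## Appendix

## A. Proofs

### A.1. Proof of Lemma 9

Put $\varepsilon=2^{-p}$ and $\delta=1/(10p^2)$. By John's theorem we may assume, after an affine map, that the polygon $G$ contains the unit disc and lies in the concentric disc of radius $2$.

Draw twelve rays from the origin, $30^\circ$ apart. By averaging over their rotations, we can place them so that at most $24\delta M/(2\pi)\le4\delta M$ vertices of $G$ are within angular distance $\delta$ of a ray.

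Consider one of the twelve sectors, and rotate it so that its bisector points downwards. An outer unit normal $\nu$ at a boundary point $z$ of $G$ satisfies $\nu^Tz\ge1$ and $\|z\|\le2$. So $\nu$ makes an angle of at most $60^\circ$ with $z$. If $z$ is in the sector, $\nu$ therefore makes an angle of at most $75^\circ$ with the downward direction. The part of $\partial G$ in the sector is thus the graph of a convex function $g$ whose slopes are less than $4$ in absolute value.

Let $\gamma$ be the subarc at angular distance at least $\delta$ from both bounding rays. Its points have distance at least $\sin\delta\ge\delta/2$ from the boundary of the sector. Divide the projection of $\gamma$ onto the horizontal axis into at most $C/(\varepsilon\delta)$ intervals $L$ of length at most $\varepsilon\delta/16$. On each $L$, the function $g$ varies by at most $\varepsilon\delta/4$. Therefore

$$\{(x,y):\ x\in L,\ g(x)\le y\le\min_Lg+\delta/4\}$$

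is an $\varepsilon$-cap.

Every point of this cap lies vertically above a point of $\gamma$, at distance at most $\delta/4$, so it lies in the sector. Within the sector, $G$ is defined by the inequalities of the edges meeting the sector. These inequalities are preserved by upward motion, so the cap lies in $G$.

Over all sectors we obtain at most $C/(\varepsilon\delta)$ caps with disjoint interiors and at most $M+C/(\varepsilon\delta)$ pieces in total. In each sector, the rest of $G$ is a simple polygon. It is bounded by two radial segments, the two omitted end arcs, and the tops and exposed sides of the caps. These twelve polygons together have at most $C(\delta M+1/(\varepsilon\delta))$ vertices, and they can be split into at most that many triangles. We conclude that

$$a+2p^2b\le M+Cp^2\Bigl(\delta M+\frac1{\varepsilon\delta}\Bigr)\le C\bigl(M+p^42^p\bigr).\qquad\square$$

### A.2. Proof of Lemma 11

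We use a regular triangulation with random heights. The computation is a discrete analogue of cell counts for Poisson–Laguerre tessellations (cf. [GKT22]). The final integral is of the kind that counts real zeros of random systems in [EdKo95].

Let the factors of $Q$ be the standard simplices $\Delta^k=\operatorname{conv}\{0,e_1,\dots,e_k\}$, and let $V$ be the vertex set of $Q$. Choose independent heights $h(v)$, $v\in V$, with

$$\Pr(h(v)>u)=\exp(-e^u).$$

Almost surely, the lower facets of the convex hull of the points $(v,h(v))$ project onto a conforming vertex partition $\mathcal S$ of $Q$ (see [DRS10]).

For $v^0,\dots,v^d\in V$, let $W=W(v^0,\dots,v^d)$ be the absolute value of the determinant with columns $(1,v^i)$. Suppose that $W\ne0$. Let $\ell(z)=t+\theta^Tz$ be the affine function interpolating $h$ at these vertices. Up to an event of probability zero, they span a member of $\mathcal S$ exactly when $h(v)>\ell(v)$ for all other $v\in V$. The linear map $(t,\theta)\mapsto(\ell(v^0),\dots,\ell(v^d))$ has Jacobian $W$. The probability of this event is therefore

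$$W\int_{\mathbb R^d}\int_{\mathbb R}\ \prod_{i=0}^de^{\ell(v^i)}\ \exp\Bigl(-\sum_{v\in V}e^{\ell(v)}\Bigr)\,dt\,d\theta. \tag{12}$$

Put $Z(\theta)=\sum_{v\in V}e^{\theta^Tv}$, and define a probability distribution on $V$ by $\nu_\theta(v)=e^{\theta^Tv}/Z(\theta)$. Since

$$\int_{\mathbb R}(e^tZ)^{d+1}\exp(-e^tZ)\,dt=d!,$$

expression (12) equals $d!\,W\int\prod_i\nu_\theta(v^i)\,d\theta$. Summing over ordered tuples and dividing by $(d+1)!$, we get

$$\mathbb E|\mathcal S|=\frac1{d+1}\int_{\mathbb R^d}\mathbb E_\theta W\,d\theta,$$

where $\mathbb E_\theta$ refers to $d+1$ independent vertices with distribution $\nu_\theta$.

Let $\Sigma(\theta)$ be the covariance matrix of $\nu_\theta$. The Cauchy–Binet formula gives $\mathbb E_\theta W^2=(d+1)!\,\det\Sigma(\theta)$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\mathcal S|\le\sqrt{d!}\int_{\mathbb R^d}\sqrt{\det\Sigma(\theta)}\,d\theta. \tag{13}$$

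The distribution $\nu_\theta$ is a product over the factors of $Q$, so the integral in (13) factors as well. For one factor $\Delta^k$, let $\lambda_0,\dots,\lambda_k$ be the probabilities of $0,e_1,\dots,e_k$, and put $\lambda=(\lambda_1,\dots,\lambda_k)$. The map $\theta\mapsto\lambda$ is a diffeomorphism of $\mathbb R^k$ onto the interior of $\Delta^k$. Its Jacobian matrix is the covariance matrix $\operatorname{diag}(\lambda)-\lambda\lambda^T$, which has determinant $\lambda_0\lambda_1\cdots\lambda_k$. This factor thus contributes the Dirichlet integral

$$\int_{\Delta^k}(\lambda_0\lambda_1\cdots\lambda_k)^{-1/2}\,d\lambda=J(k).$$

Some choice of heights gives a partition of at most the expected size. □
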